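\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{{\cal R}}
\newcommand{\U}{{\cal U}}
\newcommand{\W}{{\cal W}}
\newcommand{\N}{{\cal N}}
\newcommand{\M}{{\sf M}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\vv}{\mathfrak v}
\newcommand{\bb}{\mathfrak b}
\newcommand{\avr}{{\sf AV@R}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf Risk-Averse Stochastic Optimal Control: the optimal bias of efficiently computable statistical upper bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
We determine how accurate an efficiently computable statistical upper bound can be for convex Stochastic Optimal Control (SOC) problems with nested risk measures. Given a convex risk measure and bounds on the marginal costs and curvature, we identify the smallest worst-case bias per stage. It equals a one-stage quantity, the Jensen gap of the risk measure along proximal averages. A simulation procedure attains this bias with effort polynomial in the horizon and the state dimension. Any smaller bias requires exponentially many evaluations of the costs, even if the exact value functions are supplied. For the Kullback-Leibler risk measure with Gaussian noise we compute the optimal bias in closed form. It vanishes exactly up to a threshold that does not involve the horizon. Below the threshold, our bound can be computed from the cuts of Stochastic Dual Dynamic Programming (SDDP), and it converges to the optimal value as the cuts become accurate. Such a regime also exists for combinations of the expectation and the Average Value-at-Risk.

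\medskip
\noindent{\bf Key Words:} stochastic optimal control, SDDP, nested risk measures, statistical upper bounds, oracle complexity, proximal average.

\medskip
\noindent{\bf AMS subject classifications:} 90C15, 90C39, 90C60.

\section{Introduction}

Convex multistage problems with a long horizon are commonly solved by the SDDP method \cite{PP}. Its cuts give a lower bound on the optimal value, and a stopping rule also needs an upper bound. In the risk-neutral case, simulation of the current policy gives one with three properties. It is valid however poor the policy is, its cost does not grow with the size of the scenario tree, and it is unbiased when the policy is optimal. Whether nested risk measures admit a bound with these properties is a long-standing question.

Deterministic upper bounds are available from inner approximations \cite{PMF} and from duality \cite{CL}, but they become expensive as the state dimension grows. Among the statistical approaches, the importance sampling estimator of \cite{KM} relies on a function that identifies the bad outcomes. In \cite{LS} and \cite{Garcia} the noise is sampled from an estimate of the worst-case distribution. As noted in \cite{Garcia}, the result may be optimistic until the value functions are well approximated. Guigues, Shapiro and Cheng \cite{GSC} constructed, in the SOC framework, a backward recursion along one sample path whose mean is always an upper bound. They identified Jensen's inequality as a source of bias and studied that bias numerically. It can grow exponentially with the horizon, even for linear costs and exact value functions (see Section \ref{app-gsc} of the Appendix). We therefore ask how much bias is really unavoidable.

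We answer this question for convex problems with additive noise, whose costs are accessed through values and subgradients. Suppose the marginal costs of the noise lie in a set $\Gamma$, and the curvature of the total cost with respect to the noise is at most $h$. The value $h=\infty$ is allowed and covers piecewise linear costs. In \eqref{bias} we define a number $\bb(h)$ from $\Gamma$, $h$ and the one-stage risk measure. Our main result, Theorem \ref{main}, states that {\em over $T$ stages, a bias of $(\bb(h)+\eta)T$ is attainable with polynomial effort for every $\eta>0$, whereas a bias below $(\bb(h)-\eta)T$ requires exponential effort.}

In particular, an efficient bound with arbitrarily small bias per stage exists if and only if $\bb(h)=0$. For $h=\infty$ this happens only if the risk measure is affine on the relevant functions. For finite $h$ it can happen under genuine risk aversion. Consider Gaussian noise, a Kullback-Leibler (KL) radius $\epsilon$ at every stage, and marginal costs known to be at least $g$ in one direction. Then
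\[
\bb(h)=0\quad\Longleftrightarrow\quad h\sqrt{2\epsilon}\le g
\]
(Theorem \ref{gauss}). The horizon does not enter this condition, although the worst-case law of the whole path is at KL distance $\epsilon T$ from the reference law. Below the threshold, the sampling scheme of \cite{Garcia} becomes a valid and convergent upper bound once we add an explicit penalty on the slopes of the cuts (Theorem \ref{sddp}).

Our construction uses no likelihood ratios. It accounts for other distributions by displacing the simulated noise, and it builds on several known ideas. That a quadratic penalty can dominate the curvature seen by an adversary underlies risk-sensitive and $H_\infty$ control \cite{Whittle,GD}, and was used for one-stage certificates in \cite{SND}. Our slope penalty is the value of a pathwise maximization, as in information relaxation \cite{BSS,BGS}. The proximal average is studied in \cite{BGLW}. The lower bound follows the oracle method of \cite{NY}, with local smoothing as in \cite{GN}. The Gaussian calculations adapt arguments from transport inequalities \cite{Maurey,BGL,CE}.

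Section \ref{sec-risk} defines $\bb(h)$. Section \ref{sec-soc} describes the control problem and states the main theorem, whose two parts are proved in Sections \ref{sec-upper} and \ref{sec-lower}. Section \ref{sec-gauss} treats Gaussian noise and SDDP. Two calculations are deferred to the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm, $|z|_S^2:=z^\top Sz$, and $[a]_+:=\max\{a,0\}$. We use the convention $1/\infty=0$.

\section{Preliminaries on risk measures}\label{sec-risk}

Let $\xi$ be a random vector in $\bbr^k$ with law $P$. For a Lipschitz function $Y:\bbr^k\to\bbr$, we write $\R(Y)$ for the risk of $Y(\xi)$. See \cite{SDR} for background. We assume the following.
\begin{itemize}
\item[(A)] $\R$ is real valued, convex, monotone and translation equivariant. If $Y_j\to Y$ pointwise and the $Y_j$ have a common Lipschitz constant, then $\R(Y_j)\to\R(Y)$.
\end{itemize}
The continuity requirement is automatic when $P$ has finite support, which is the setting of \cite{GSC}.

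\begin{example}{\rm
The two risk measures tested in \cite{GSC} are
\begin{align}
\R(Y)&=(1-a)\bbe[Y]+a\,\avr_\alpha(Y),&& a,\alpha\in(0,1),\label{avar}\\
\R(Y)&=\inf_{\theta>0}\big\{\theta\epsilon+\theta\ln\bbe[e^{Y/\theta}]\big\},&&\epsilon>0,\label{kl}
\end{align}
where $\avr_\alpha(Y)=\min_\theta\{\theta+\alpha^{-1}\bbe[Y-\theta]_+\}$. They satisfy (A) for Gaussian $P$ as well. Indeed, coherence gives $|\R(Y_j)-\R(Y)|\le\R(|Y_j-Y|)$, and the right hand side tends to zero by dominated convergence.}\eop
\end{example}

Fix a nonempty convex compact set $\Gamma\subset\bbr^k$, and put
\[
s_\Gamma(y):=\max_{q\in\Gamma}q^\top y,\qquad g:=\min_{q\in\Gamma}|q|,\qquad \ell:=\max_{q\in\Gamma}|q|.
\]
Let $\W$ be the set of convex functions $\phi:\bbr^k\to\bbr$ such that $\phi(\xi+y)\le\phi(\xi)+s_\Gamma(y)$ for all $\xi,y$. Equivalently, all subgradients of $\phi$ belong to $\Gamma$. A real valued convex minorant of a member of $\W$ is again in $\W$.

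For $\lambda\in(0,\infty)$ define the Moreau envelopes
\[
\M_\lambda\phi(\xi):=\min_y\big\{\phi(\xi+y)+\tfrac\lambda2|y|^2\big\},\qquad
\M^\lambda\phi(\xi):=\max_y\big\{\phi(\xi+y)-\tfrac\lambda2|y|^2\big\},
\]
and let $\M_\infty=\M^\infty$ be the identity. Both operators preserve Lipschitz constants and map $\W$ into $\W$. Moreover,
\begin{equation}\label{galois}
\M^\lambda\M_\lambda\phi\le\phi\le\M_\lambda\M^\lambda\phi .
\end{equation}
The second inequality is an equality if $\phi-\frac\lambda2|\cdot|^2$ is concave, because then a paraboloid of curvature $\lambda$ touches $\phi$ from above at each point.

The central quantity of this paper is
\begin{equation}\label{bias}
\bb(\lambda):=\sup\Big\{\sum_i\mu_i\R(\M_\lambda\phi_i)-\R\Big(\M_\lambda\sum_i\mu_i\phi_i\Big)\Big\}.
\end{equation}
The supremum is over finite families $\phi_i\in\W$ and probability weights $\mu_i$. The function $\M_\lambda\sum_i\mu_i\phi_i$ is the envelope of the average. Its conjugate is the strongly convex function obtained by adding $|\cdot|^2/(2\lambda)$ to $(\sum_i\mu_i\phi_i)^*$, and it is an average of the functions $\M_\lambda\phi_i$ of proximal type. Clearly $\bb(\lambda)\ge0$. For $\R=\bbe$ we have $\bb(\lambda)=0$, since $\M_\lambda\phi$ is concave in $\phi$.

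For $\phi\in\W$, conjugate duality gives
$\M_\lambda\phi(\xi)=\max_{q\in\Gamma}\{q^\top\xi-\phi^*(q)-|q|^2/(2\lambda)\}$.
So if $\delta:=1/\lambda-1/\lambda'\ge0$, then $\M_{\lambda'}\phi-\M_\lambda\phi$ lies between $g^2\delta/2$ and $\ell^2\delta/2$. Consequently,
\begin{equation}\label{cont}
|\bb(\lambda)-\bb(\lambda')|\le\tfrac12(\ell^2-g^2)\,|1/\lambda-1/\lambda'|.
\end{equation}

We will need a dual description of $\bb$. For a finitely supported probability measure $\nu$ on $\bbr^k$, let
\begin{equation}\label{price}
\Pi(\nu):=\sup_{\psi\in\W}\big\{\R(\M_\lambda\psi)-\bbe_\nu[\psi]\big\}.
\end{equation}

\begin{lemma}\label{library}
For every $\lambda\in(0,\infty]$ and $\eta>0$ there is a finite set $\N$ of finitely supported probability measures such that, for every $\ell$-Lipschitz function $\phi$, convex or not,
\[
\min_{\nu\in\N}\big\{\Pi(\nu)+\bbe_\nu[\phi]\big\}\le\R(\M_\lambda\phi)+\bb(\lambda)+\eta .
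\]
\end{lemma}

\noindent{\bf Proof.}
By translation equivariance we may restrict all functions to those vanishing at the origin. The $\ell$-Lipschitz functions with this property form a compact metric space under locally uniform convergence. The members of $\W$ among them form a closed subset $\W_0$. By (A), the map $\phi\mapsto\R(\M_\lambda\phi)$ is continuous on this space. In particular, $\Pi(\nu)$ and $\bb(\lambda)$ are finite.

Let $\mu$ be a Borel probability measure on $\W_0$, with barycenter $\bar\psi$. Approximating $\mu$ weakly by finitely supported measures, we get
\[
\int\R(\M_\lambda\psi)\,d\mu(\psi)\le\R(\M_\lambda\bar\psi)+\bb(\lambda).
\]
The function $(\mu,\nu)\mapsto\int\{\R(\M_\lambda\psi)+\bbe_\nu[\phi-\psi]\}\,d\mu(\psi)$ is affine in each argument. It is continuous in $\mu$, which ranges over a compact convex set. The minimax theorem \cite{Fan} therefore gives
\[
\inf_\nu\big\{\Pi(\nu)+\bbe_\nu[\phi]\big\}
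=\max_\mu\Big\{\int\R(\M_\lambda\psi)\,d\mu(\psi)+\inf_\xi(\phi-\bar\psi)(\xi)\Big\}.
\]
Since $\bar\psi+\inf(\phi-\bar\psi)\le\phi$, the right hand side is at most $\R(\M_\lambda\phi)+\bb(\lambda)$. Hence the open sets
$\{\phi:\Pi(\nu)+\bbe_\nu[\phi]<\R(\M_\lambda\phi)+\bb(\lambda)+\eta\}$
cover the compact space. A finite subcover gives $\N$.\eop

\section{Risk-averse Stochastic Optimal Control}\label{sec-soc}

\subsection{The class of problems}

The states $x_t\in\bbr^n$ and controls $u_t\in\U_t$ are related by
\[
x_{t+1}=F_t(x_t,u_t,\xi_t):=A_tx_t+B_tu_t+b_t+G_t\xi_t,\qquad t=1,\dots,T.
\]
Here $x_1$ is given and $\xi_1,\dots,\xi_T$ are independent copies of $\xi$. The optimal value of the nested risk-averse problem is $V_1(x_1)$, where $V_{T+1}=c_{T+1}$ and
\begin{equation}\label{dp}
V_t(x)=\min_{u\in\U_t}\Big\{c_t(x,u)+\R\big(V_{t+1}(F_t(x,u,\cdot))\big)\Big\}.
\end{equation}
We regard $c_{T+1}$ as a cost that does not depend on $u$. Fix $h\in(0,\infty]$. The class ${\cal P}(\Gamma,h)$ consists of the problems satisfying the following three assumptions.
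\begin{itemize}
\item[(B)] The sets $\U_t$ are nonempty, convex and compact, and the costs are real valued and convex. A given number $L\ge1$ bounds $|x_1|$, $\|G_t\|$ and all $\|A_t\cdots A_s\|$, $s\le t$. For $u\in\U_t$, it also bounds $|B_tu+b_t|$, $|c_t(0,u)|$ and the Lipschitz constant of $c_t(\cdot,u)$.
\item[(C)] Let $Z_t(x;\omega)$ be the total cost from stage $t$ on, starting from $x$, under a fixed sequence $\omega$ of feasible controls and noise values in $\bbr^k$. For all $t,x,y,\omega$,
\[
Z_{t+1}(x+G_ty;\omega)\le Z_{t+1}(x;\omega)+s_\Gamma(y).
\]
\item[(D)] If $h<\infty$, there are matrices $H_t,S_t\succeq0$, with $S_{T+1}\succeq H_{T+1}$, such that $c_t(\cdot,u)-\frac12|\cdot|^2_{H_t}$ is concave and
\begin{equation}\label{diss}
|z|^2_{H_t}+|A_tz+G_ty|^2_{S_{t+1}}\le|z|^2_{S_t}+h|y|^2\qquad\text{for all }z,y.
\end{equation}
\end{itemize}

Assumption (D) is void for $h=\infty$. For $h<\infty$ it makes $c_t$ differentiable in $x$, and we denote that gradient by $\nabla c_t$. No smoothness in $u$ is required. Condition \eqref{diss} is the usual dissipation inequality \cite{Willems} for the squared gain of a linear system. For instance, if $H_t=\mu I$, $\|A_t\|\le r<1$ and $\|G_t\|\le\sigma$, it holds with $S_t=\mu I/(1-r)$ and $h=\mu\sigma^2/(1-r)^2$, whatever $T$ and $n$ are.

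Backward induction in \eqref{dp} gives
\begin{equation}\label{inherit}
V_t(x')-V_t(x)\le\sup_\omega\{Z_t(x';\omega)-Z_t(x;\omega)\}.
\end{equation}
This uses only monotonicity and translation equivariance of $\R$. Thus $V_t$ is $TL^2$-Lipschitz for $t\ge2$. Since the value functions are also convex, $V_{t+1}(F_t(x,u,\cdot))\in\W$.

\subsection{Statistical upper bounds and their bias}

A {\em procedure} is a randomized algorithm that returns a number $U$. It knows $\R,\Gamma,h,L$, the initial state, the dynamics and the control sets. It accesses the costs through an oracle that returns the value and subdifferential of $c_t$ at any requested point.

The procedure also receives {\em advice}, which models the output of a solver. This may be a policy, a set of cuts, the exact value functions, or any other object. The effort spent on producing the advice is not counted, just as the risk-neutral bound takes the policy as given. The procedure is {\em valid} at level $\beta$ if
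\[
\Pr\{U\ge V_1(x_1)\}\ge1-\beta
\]
for every problem in ${\cal P}(\Gamma,h)$ and every advice.

\begin{theorem}\label{main}
Suppose that {\rm(A)} holds, and let $\eta\in(0,1)$ and $\beta\in(0,1/2)$. There are constants $C,\gamma>0$, depending only on $\R,\Gamma,h$ and $\eta$, with the following properties.
\begin{itemize}
\item[\rm(i)] There is a valid procedure that uses at most $C\,{\rm poly}(T,n,L)\ln(1/\beta)$ oracle calls, and for which every problem in ${\cal P}(\Gamma,h)$ admits advice with
\[
\Pr\big\{U\le V_1(x_1)+(\bb(h)+\eta)T\big\}\ge1-\beta .
\]
Its arithmetic work and its number of requests to the advice are polynomial as well.
\item[\rm(ii)] For every integer $m\ge1$ and every multiple $T$ of $m$, there is a problem in ${\cal P}(\Gamma,h)$ with $n=km$ and $L\le Cm$ that has the following property. Every valid procedure making at most $N$ oracle calls satisfies, for every advice,
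\[
\Pr\big\{U\ge V_1(x_1)+(\bb(h)-\eta)T\big\}\ge1-\beta-(N+1)e^{-\gamma m}.
\]
\end{itemize}
\end{theorem}

With $m=T$, part (ii) shows that improving on $\bb(h)$ takes a number of calls exponential in $T$. Polynomial procedures are already excluded when $n/\ln T\to\infty$.

\begin{remark}{\rm
Since $\R$ is convex, $\bb(\infty)=0$ if and only if $\R$ is affine on $\W$. This is the case for \eqref{avar} when the noise is scalar and $\Gamma\subset[0,\infty)$, because the bad outcomes are then known in advance (cf.\ \cite{LS}). At the other extreme, let $\R$ be coherent and $\pm q\in\Gamma$. Linear functions in \eqref{bias} give $\bb(\infty)\ge\frac12\{\R(q^\top\xi)+\R(-q^\top\xi)\}$. The unavoidable bias is then as large as a full one-stage risk premium.}\eop
\end{remark}

\section{Construction of the statistical upper bound}\label{sec-upper}

In this section $h<\lambda<\infty$, or else $h=\lambda=\infty$.

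\subsection{A recursion along one sample path}

Let $(\hat\xi,q)$ be a square integrable random pair in $\bbr^k\times\bbr^k$. We call a number $\pi$ a {\em $\lambda$-premium} for the law of this pair if
\begin{equation}\label{premium}
\R(Y)\le\pi+\bbe\Big[\max_y\big\{Y(\hat\xi+y)-q^\top y-\tfrac\lambda2|y|^2\big\}\Big]\qquad\text{for all }Y\in\W .
\end{equation}
For $\lambda=\infty$ the maximum is read as $Y(\hat\xi)$. By completing the square, the maximum equals
\begin{equation}\label{square}
\M^\lambda Y(\hat\xi-q/\lambda)+|q|^2/(2\lambda).
\end{equation}
Suppose that $\hat\xi-q/\lambda$ has a finitely supported law $\nu$. Taking $\psi=\M^\lambda Y$ in \eqref{price} and using \eqref{galois}, we find that
\begin{equation}\label{libprem}
\pi=\Pi(\nu)-\bbe|q|^2/(2\lambda)
\end{equation}
is a $\lambda$-premium.

A {\em plan} generates states $\hat x_t$ together with vectors $p_t\in\bbr^n$, which are guesses of the gradient of $V_t$ at $\hat x_t$. It starts from $\hat x_1=x_1$ and an arbitrary $p_1$. At stage $t$ it does the following.
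\begin{enumerate}
\item Using the past, and possibly randomization, it selects $\hat u_t\in\U_t$, a law for $(\hat\xi_t,p_{t+1})$, and a $\lambda$-premium $\pi_t$ for the corresponding law of $(\hat\xi_t,G_t^\top p_{t+1})$.
\item It draws $(\hat\xi_t,p_{t+1})$ and sets $\hat x_{t+1}=F_t(\hat x_t,\hat u_t,\hat\xi_t)$.
\end{enumerate}
All these variables are assumed to be square integrable. Let $\bbe_t$ denote expectation given the history at the start of stage $t$. Put $\hat c_t:=c_t(\hat x_t,\hat u_t)$ and $\nabla\hat c_t:=\nabla c_t(\hat x_t,\hat u_t)$. The {\em slope residuals} are
\begin{equation}\label{resid}
r_t:=\bbe_t\big[\nabla\hat c_t+A_t^\top p_{t+1}\big]-p_t\quad(t\le T),\qquad r_{T+1}:=\nabla\hat c_{T+1}-p_{T+1}.
\end{equation}
Starting with $\vv_{T+1}:=\hat c_{T+1}$ and $d_{T+1}:=r_{T+1}$, define for $t=T,\dots,1$
\begin{equation}\label{recur}
\vv_t:=\hat c_t+\pi_t+\frac{|G_t^\top d_{t+1}|^2}{2(\lambda-h)}+\vv_{t+1},\qquad d_t:=r_t+A_t^\top d_{t+1}.
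\end{equation}
For $h=\infty$ we set $p_t=r_t=d_t=0$ and omit the fraction.

\begin{lemma}\label{step}
Let $h<\infty$, $1\le\chi\le\lambda/h$, $x\in\bbr^n$ and $u\in\U_t$. Let $\hat\xi,p,d$ be square integrable, let $v$ be integrable, and let $\pi$ be a $\lambda$-premium for $(\hat\xi,G_t^\top p)$. If $\chi=\lambda/h$, assume $d=0$ and omit the fraction below. Suppose that almost surely, for all $z$,
\[
V_{t+1}\big(F_t(x,u,\hat\xi)+z\big)\le v+(p+d)^\top z+\tfrac\chi2|z|^2_{S_{t+1}}.
\]
Then, for all $z$,
\begin{align*}
V_t(x+z)\le{}&c_t(x,u)+\pi+\bbe\Big[v+\frac{|G_t^\top d|^2}{2(\lambda-\chi h)}\Big]\\
&+\big(\nabla c_t(x,u)+A_t^\top\bbe[p+d]\big)^\top z+\tfrac\chi2|z|^2_{S_t}.
\end{align*}
\end{lemma}

\noindent{\bf Proof.}
Let $Y:=V_{t+1}(F_t(x+z,u,\cdot))\in\W$. Apply the hypothesis to the displacement $A_tz+G_ty$, and then use \eqref{diss} and $\chi\ge1$. This gives
\begin{align*}
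Y(\hat\xi+y)-p^\top G_ty-\tfrac\lambda2|y|^2\le{}&v+(p+d)^\top A_tz+\tfrac\chi2|z|^2_{S_t}-\tfrac12|z|^2_{H_t}\\
&+d^\top G_ty-\tfrac12(\lambda-\chi h)|y|^2 .
\end{align*}
Maximize over $y$ and apply \eqref{premium} to bound $\R(Y)$. The claim follows from
\[
V_t(x+z)\le c_t(x,u)+\nabla c_t(x,u)^\top z+\tfrac12|z|^2_{H_t}+\R(Y).
\]
\eop

\begin{proposition}\label{valid}
For every problem in ${\cal P}(\Gamma,h)$ and every plan, $V_1(x_1)\le\bbe[\vv_1]$.
\end{proposition}

\noindent{\bf Proof.}
If $h=\infty$, then \eqref{dp} and \eqref{premium} give $V_t(\hat x_t)\le\bbe_t[\hat c_t+\pi_t+V_{t+1}(\hat x_{t+1})]$, and we sum over $t$.

For $h<\infty$ we show by backward induction that almost surely, for all $z$,
\begin{equation}\label{uppercut}
V_t(\hat x_t+z)\le\bbe_t[\vv_t]+\big(p_t+\bbe_t[d_t]\big)^\top z+\tfrac12|z|^2_{S_t}.
\end{equation}
For $t=T+1$ this follows from (D). For $t\le T$, condition on the history and on the selection made at stage $t$. Apply Lemma \ref{step} with $\chi=1$, $p=p_{t+1}$, $v=\bbe_{t+1}[\vv_{t+1}]$ and $d=\bbe_{t+1}[d_{t+1}]$. Then average over the selection. Since $|G_t^\top d|^2\le\bbe_{t+1}|G_t^\top d_{t+1}|^2$, the constant term is at most $\bbe_t[\vv_t]$. By \eqref{resid}, the coefficient of $z$ is
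\[
\bbe_t\big[\nabla\hat c_t+A_t^\top(p_{t+1}+d_{t+1})\big]=p_t+\bbe_t[d_t].
\]
This proves \eqref{uppercut}. Take $t=1$ and $z=0$.\eop

\subsection{Attaining the optimal bias}

Choose $\lambda$ so that $\bb(\lambda)\le\bb(h)+\eta$, which is possible by \eqref{cont}. Let $\N$ be given by Lemma \ref{library}. The set $\N$ and the numbers $\Pi(\nu)$ do not depend on the control problem.

A {\em menu} is a list of at most $n+1$ entries, with a probability for each. An entry consists of a control $u\in\U_t$, a measure $\nu\in\N$, and a vector $p(\zeta)$ of norm at most $TL^2$ for each atom $\zeta$ of $\nu$. Algorithm \ref{alg} reads the advice as a map from simulated histories to menus. A reply that is not a menu is replaced by a fixed default menu. The number $D$ is specified in the proof.

\begin{algorithm}[h]
\caption{Statistical upper bound}\label{alg}
\begin{algorithmic}[1]
\For{each of $N_0$ independent sample paths}
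\For{$t=1,\dots,T$}
\State Obtain a menu, draw an entry $(\hat u_t,\nu_t,p(\cdot))$, and draw $\zeta_t\sim\nu_t$
\State $p_{t+1}=p(\zeta_t)$, \ $\hat\xi_t=\zeta_t+G_t^\top p_{t+1}/\lambda$, \ $\hat x_{t+1}=F_t(\hat x_t,\hat u_t,\hat\xi_t)$
\State Compute $\pi_t$ and $r_t$ from the finite sums \eqref{libprem} and \eqref{resid}
\EndFor
\State Compute $\vv_1$ from \eqref{recur}
\EndFor
\State Return $U=\bar\vv_1+D\sqrt{2\ln(1/\beta)/N_0}$, where $\bar\vv_1$ is the sample average
\end{algorithmic}
\end{algorithm}

\noindent{\bf Proof of Theorem \ref{main}(i).}
{\em Validity and effort.} Every advice defines a plan. By (B), we have successively
\[
|\hat\xi_t|\le CTL^3,\quad|\hat x_t|\le CT^2L^5,\quad|r_t|\le3TL^3,\quad|G_t^\top d_{t+1}|\le3T^2L^5 .
\]
Hence $|\vv_1|\le D:=CT^5L^{10}$, after enlarging $C$. Proposition \ref{valid} and Hoeffding's inequality show that the procedure is valid. With $N_0:=\lceil2D^2\ln(1/\beta)/(\eta T)^2\rceil$, we also have $U\le\bbe[\vv_1]+2\eta T$ with probability at least $1-\beta$. Each path needs at most $(n+1)(T+1)$ oracle calls. Since $\eta$ can be rescaled, it remains to find advice for which
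\begin{equation}\label{target}
\bbe[\vv_1]\le V_1(x_1)+(\bb(\lambda)+\eta)T.
\end{equation}

{\em An auxiliary problem.} Let $J_t$ be the value functions obtained from \eqref{dp} when $\R$ is replaced by
\[
\R^+(w):=\min_{\nu\in\N}\big\{\Pi(\nu)+\bbe_\nu[\M^\lambda w]\big\}.
\]
They need not be convex. However, $\R^+$ is monotone and translation equivariant, so they satisfy \eqref{inherit}. Thus $J_{t+1}$ is $TL^2$-Lipschitz, and each section $w=J_{t+1}(F_t(x,u,\cdot))$ is $\ell$-Lipschitz.

For $h<\infty$ we can write
\begin{align}
J_t(x)&=\min_{u\in\U_t,\,\nu\in\N}\Big\{\Pi(\nu)+\bbe_{\zeta\sim\nu}\max_\xi f_{u,\zeta}(x,\xi)\Big\},\label{Jt}\\
f_{u,\zeta}(x,\xi)&:=c_t(x,u)+J_{t+1}(F_t(x,u,\xi))-\tfrac\lambda2|\xi-\zeta|^2.\nonumber
\end{align}
We claim that $J_t-\frac12|\cdot|^2_{S_t}$ is concave. This holds for $t=T+1$ by (D). If it holds for $t+1$, then $f_{u,\zeta}(x,\xi)-\frac12|x|^2_{S_t}$ is the sum of a concave function of $(x,\xi)$ and the quadratic form
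\[
\tfrac12\big(|x|^2_{H_t}+|A_tx+G_t\xi|^2_{S_{t+1}}-|x|^2_{S_t}-\lambda|\xi|^2\big).
\]
This form is negative semidefinite by \eqref{diss}. Partial maximization, averaging and pointwise minimization preserve concavity, which proves the claim.

Since $G_t^\top S_{t+1}G_t\preceq hI$, each section satisfies $\M_\lambda\M^\lambda w=w$. This identity is trivial for $h=\infty$. Lemma \ref{library}, applied to $\M^\lambda w$, now gives $\R^+(w)\le\R(w)+\bb(\lambda)+\eta$. By induction,
\begin{equation}\label{JV}
J_1(x_1)\le V_1(x_1)+(\bb(\lambda)+\eta)T.
\end{equation}

{\em The advice.} If $h=\infty$, let each menu consist of one minimizing pair $(u,\nu)$ for $J_t(\hat x_t)$. Then $\bbe[\vv_1]=J_1(x_1)$.

Let $h<\infty$. For a function that is concave up to a quadratic, let $\partial^+$ denote the superdifferential of the concave part plus the gradient of the quadratic. We use the following rules for finite concave functions \cite[Section VI.4]{HL}.
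\begin{itemize}
\item The sum rule and the affine chain rule hold with equality.
\item For a minimum over a compact family that is continuous in its index, the superdifferential is the convex hull of those of the active functions.
\item If $p$ is a supergradient of $\max_\xi f(\cdot,\xi)$ at $x$ and $\hat\xi$ is a maximizer, then $(p,0)$ is a supergradient of $f$ at $(x,\hat\xi)$.
\end{itemize}

Take $p_1\in\partial^+J_1(x_1)$, and suppose that $p_t\in\partial^+J_t(\hat x_t)$ has been constructed. Apply these rules and Carath\'eodory's theorem to \eqref{Jt}. We obtain at most $n+1$ minimizing pairs $(u,\nu)$ with probability weights. For each pair and each atom $\zeta$ of $\nu$, we also obtain a maximizer $\hat\xi$ of $f_{u,\zeta}(\hat x_t,\cdot)$ and a vector $p(\zeta)\in\partial^+J_{t+1}(F_t(\hat x_t,u,\hat\xi))$ such that
\[
G_t^\top p(\zeta)=\lambda(\hat\xi-\zeta),\qquad p_t=\bbe\big[\nabla c_t(\hat x_t,u)+A_t^\top p(\zeta)\big].
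\]
The expectation is over the pair and over $\zeta$. These data form a menu.

The first identity shows that Algorithm \ref{alg} uses exactly the maximizers $\hat\xi$, so the construction continues at stage $t+1$. The second shows that $r_t=0$. Also $r_{T+1}=0$, because $c_{T+1}$ is differentiable. Finally, \eqref{Jt} and \eqref{libprem} give
$J_t(\hat x_t)=\bbe_t[\hat c_t+\pi_t+J_{t+1}(\hat x_{t+1})]$.
Hence $\bbe[\vv_1]=J_1(x_1)$, and \eqref{JV} yields \eqref{target}.\eop

\begin{remark}{\rm
For $h=\infty$, ordinary SDDP output can serve as advice. Let $\underline V_t\le V_t$ be real valued convex approximations. Choose $\hat u_t$ by the usual forward step, and choose $\nu_t$ by applying Lemma \ref{library} to $\underline V_{t+1}(F_t(\hat x_t,\hat u_t,\cdot))$. Then
$\hat c_t+\pi_t+\bbe_t[\underline V_{t+1}(\hat x_{t+1})]\le V_t(\hat x_t)+\bb(\infty)+\eta$.
Summing over $t$ gives
\[
0\le\bbe[\vv_1]-V_1(x_1)\le(\bb(\infty)+\eta)T+\sum_{t=2}^{T+1}\bbe\big[(V_t-\underline V_t)(\hat x_t)\big].
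\]
This argument only needs the sections of $V_{t+1}$ to belong to $\W$. Under that condition it also applies when the control sets depend on the state.}\eop
\end{remark}

\section{A matching lower bound on the bias}\label{sec-lower}

We hide a random sequence of one-stage costs underneath their average. The risk measure responds to each member of the sequence, but a fixed query almost always sees only the average.

\medskip
\noindent{\bf Proof of Theorem \ref{main}(ii).}
Choose $\phi_i\in\W$ with $\phi_i(0)=0$, and weights $\mu_i$, such that
\begin{equation}\label{near}
\sum_i\mu_i\R(\M_h\phi_i)>\R(\M_h\bar\phi)+\bb(h)-\eta,\qquad\bar\phi:=\sum_i\mu_i\phi_i .
\end{equation}
The functions $\max\{\phi_i,s_\Gamma-R\}$ belong to $\W$ and converge to $\phi_i$ as $R\to\infty$. By (A), we may therefore assume that $s_\Gamma-R\le\phi_i\le s_\Gamma$ for some $R>0$.

For $x=(x^1,\dots,x^m)\in(\bbr^k)^m$ and a sequence of indices $I=(i_1,\dots,i_m)$, put
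\begin{align*}
\Phi_0(x)&:=\sum_{j=1}^m\bar\phi(x^j)+\eta m,&\Phi_I(x)&:=\sum_{j=1}^m\phi_{i_j}(x^j),\\
f_0&:=\M_h\Phi_0,&f_I&:=\M_h\max\{\Phi_0,\Phi_I\}.
\end{align*}
The envelopes are now taken in $\bbr^{km}$.

For $f=f_0$ or $f=f_I$, consider the problem without controls in which $x_1=0$ and $x_{t+1}=(x_t^2,\dots,x_t^m,\xi_t)$. Let $c_t=f$ for $t=m+1,2m+1,\dots,T+1$, and $c_t=0$ otherwise. Assumption (B) holds with a common $L\le Cm$. Each $\xi_t$ enters exactly one cost, and $f$ belongs to $\W$ as a function of each block $x^j$. Thus (C) holds. For (D), take $H_t=hI$ when $c_t=f$ and $H_t=0$ otherwise. Let $S_1=0$. For $t\ge2$, let $S_t$ be $h$ times the projection onto the last $j$ blocks, where $1\le j\le m$ and $j\equiv t-1\pmod m$. Then \eqref{diss} holds with equality.

Denote the optimal values by $v_0$ and $v_I$. The envelope of a separable function is separable, and $f_I\ge\M_h\Phi_I$. Hence
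\[
v_0=T\big(\R(\M_h\bar\phi)+\eta\big),\qquad v_I\ge\frac Tm\sum_{j=1}^m\R(\M_h\phi_{i_j}).
\]
Now draw $i_1,\dots,i_m$ independently with probabilities $\mu_i$. By \eqref{near} and Hoeffding's inequality, there is $\gamma>0$ such that
\begin{equation}\label{hoeff}
\Pr\{v_I<v_0+(\bb(h)-3\eta)T\}\le e^{-\gamma m},\qquad
\Pr\{\Phi_I(x)\ge\Phi_0(x)\}\le e^{-\gamma m}.
\end{equation}
The second bound holds for every fixed $x$, because each $\phi_{i_j}(x^j)$ ranges over an interval of length $R$.

Let $x^*$ be the minimizer of $\Phi_0+\frac h2|\cdot-x|^2$, with $x^*=x$ if $h=\infty$. It depends continuously on $x$ and does not depend on $I$. If $\Phi_I(x^*)<\Phi_0(x^*)$, then $f_I(x)=f_0(x)$. By continuity the two functions then agree in a neighborhood of $x$, so the oracle gives the same answer for both.

Fix the advice, and run the procedure on the problem with cost $f_0$. Its queries are independent of $I$. By \eqref{hoeff}, with probability at least $1-Ne^{-\gamma m}$ all its oracle answers are also correct for $f_I$. On this event, the run on $f_I$ with the same advice and random seed returns the same number $U$. By validity, that run returns at least $v_I$ with probability at least $1-\beta$. Combining this with the first bound in \eqref{hoeff}, we get
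\[
\Pr\{U\ge v_0+(\bb(h)-3\eta)T\}\ge1-\beta-(N+1)e^{-\gamma m}.
\]
Replacing $\eta$ by $\eta/3$ completes the proof.\eop

\begin{remark}{\rm
Since $f_I\ge f_0$, the exact value functions for $f_0$ are valid lower approximations for every $f_I$. So the obstruction persists when the advice is guaranteed to consist of valid cuts.}\eop
\end{remark}

\section{Gaussian noise}\label{sec-gauss}

In this section $P$ is the standard Gaussian law on $\bbr^k$, $k\ge2$, and
\[
\Gamma=\{q:\ q^1\ge g,\ |q|\le\ell\},\qquad0\le g<\ell .
\]
Superscripts now denote coordinates. Thus each unit of the first noise component, such as aggregate demand, costs at least $g$. The effect of the other components may have either sign and may depend on the state.

\subsection{The value of the optimal bias}

For $w\in\W$, let $\nabla w$ denote a Borel selection of subgradients. Consider the following property.
\begin{itemize}
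\item[(E$_\lambda$)] For each $w\in\W$ there is a law $Q_w\ll P$ with $\bbe_{Q_w}[w]=\R(w)$, such that zero is a $\lambda$-premium for $(\hat\xi,\nabla w(\hat\xi))$ when $\hat\xi\sim Q_w$.
\end{itemize}

\begin{theorem}\label{gauss}
Let $\R$ be coherent and law invariant, satisfy {\rm(A)}, and put $\rho:=\R(\xi^1)$. Then for all $h\in(0,\infty]$,
\begin{equation}\label{formula}
\bb(h)\ge\max_{g\le r\le\ell}\,(r-g)\Big(\rho-\frac{r+g}{2h}\Big).
\end{equation}
In particular, $\bb(h)>0$ if $\rho>g/h$. Moreover:
\begin{itemize}
\item[\rm(i)] For the KL risk measure \eqref{kl}, $\rho=\sqrt{2\epsilon}$ and \eqref{formula} is an equality. Property {\rm(E$_\lambda$)} holds for $\lambda<g/\sqrt{2\epsilon}$.
\item[\rm(ii)] For the risk measure \eqref{avar}, property {\rm(E$_\lambda$)} holds and $\bb(\lambda)=0$ whenever $0<\lambda\le(1-a)\alpha g/(9a)$.
\end{itemize}
In both cases $Q_w$ is the worst-case law for $w$.
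\end{theorem}

\noindent{\bf Proof.}
For $\phi(\xi)=q^\top\xi$ we have $\R(\M_h\phi)=\rho|q|-|q|^2/(2h)$. Taking $q=(g,\pm\sqrt{r^2-g^2},0,\dots,0)$ with equal weights in \eqref{bias} gives \eqref{formula}.

For the upper bounds we use the following observation. Let $\lambda<\infty$, $\bar\phi=\sum_i\mu_i\phi_i$ and $w=\M_\lambda\bar\phi$. Let $\pi$ be a $\lambda$-premium for $(\hat\xi,q)$, where $q=\nabla w(\hat\xi)$. The proximal point of $\hat\xi$ is $\hat\xi-q/\lambda$, so $w(\hat\xi)=\bar\phi(\hat\xi-q/\lambda)+|q|^2/(2\lambda)$. Apply \eqref{premium}, \eqref{square} and \eqref{galois} to $Y=\M_\lambda\phi_i$, and average over $i$. This gives
\begin{equation}\label{obs}
\sum_i\mu_i\R(\M_\lambda\phi_i)\le\pi+\bbe[w(\hat\xi)].
\end{equation}
In particular, (E$_\lambda$) implies $\bb(\lambda)=0$. Part (ii) therefore follows from Section \ref{app-avar} of the Appendix.

We turn to (i). Direct minimization in \eqref{kl} gives $\rho=\sqrt{2\epsilon}$. Fix $w\in\W$ and put ${\cal E}_\theta(Y):=\theta\ln\bbe[e^{Y/\theta}]$. Let $Q_\theta$ have density proportional to $e^{w/\theta}$ with respect to $P$, and let $K_\theta$ be its KL divergence from $P$. The Gibbs variational inequality states that
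\begin{equation}\label{gibbs}
{\cal E}_\theta(Y)\ge\bbe_{Q_\theta}[Y]-\theta K_\theta,\qquad\text{with equality for }Y=w.
\end{equation}

We claim that for $\theta>\lambda$, the number $\pi_\theta:=\theta(\epsilon-K_\theta)$ is a $\lambda$-premium for $(\hat\xi,\nabla w(\hat\xi))$ with $\hat\xi\sim Q_\theta$. Given $Y\in\W$, put
\[
v(\xi):=\max_y\{Y(\xi+y)-\nabla w(\xi)^\top y-\tfrac\lambda2|y|^2\},\qquad s:=1-\lambda/\theta .
\]
Note that $v-Y$ is bounded. For $\xi_s:=(1-s)\xi+s\xi'$, convexity of $w$ gives
\[
w(\xi_s)\ge w(\xi)-sv(\xi)+sY(\xi')-\tfrac12\theta s(1-s)|\xi-\xi'|^2 .
\]
The Gaussian density $\varphi$ satisfies
\[
\ln\varphi(\xi_s)=(1-s)\ln\varphi(\xi)+s\ln\varphi(\xi')+\tfrac12s(1-s)|\xi-\xi'|^2 .
\]
Divide the first relation by $\theta$ and add the second. The quadratic terms cancel. The Pr\'ekopa-Leindler inequality \cite{Gardner} says that nonnegative integrable functions with $f(\xi_s)\ge f_0(\xi)^{1-s}f_1(\xi')^s$ for all $\xi,\xi'$ satisfy $\int f\ge(\int f_0)^{1-s}(\int f_1)^s$. It yields
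\[
{\cal E}_\theta(w)\ge(1-s)\,{\cal E}_\theta\Big(\frac{w-sv}{1-s}\Big)+s\,{\cal E}_\theta(Y).
\]
Applying \eqref{gibbs} to the first two terms, we get ${\cal E}_\theta(Y)\le\bbe_{Q_\theta}[v]-\theta K_\theta$. Since $\R(Y)\le\theta\epsilon+{\cal E}_\theta(Y)$, the claim follows.

The function $\Lambda(\theta):=\theta\epsilon+{\cal E}_\theta(w)=\pi_\theta+\bbe_{Q_\theta}[w]$ is convex. It has infimum $\R(w)$ and derivative $\epsilon-K_\theta$. Integration by parts gives $\bbe_{Q_\theta}[\xi^1]=\theta^{-1}\bbe_{Q_\theta}[\partial_1w]\ge g/\theta$. Taking $Y=g\xi^1$ in \eqref{gibbs}, we obtain $K_\theta\ge g^2/(2\theta^2)$. Therefore
\[
\inf_{\theta>\lambda}\Lambda(\theta)-\R(w)\le\int_0^\lambda\Big[\frac{\rho^2}2-\frac{g^2}{2\theta^2}\Big]_+d\theta=\frac{[\lambda\rho-g]_+^2}{2\lambda}.
\]
By \eqref{obs}, the same number bounds $\bb(\lambda)$. This proves equality in \eqref{formula} for $h\le\ell/\rho$. For larger $h$ the maximum in \eqref{formula} is attained at $r=\ell$. Equality then follows from \eqref{cont} with $\lambda=\ell/\rho$ and $\lambda'=h$.

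Finally, let $\lambda<g/\rho$. The function $K_\theta$ is continuous, is at least $\epsilon$ at $\theta=g/\rho$, and tends to zero as $\theta\to\infty$. So $K_\theta=\epsilon$ for some $\theta\ge g/\rho>\lambda$. This $\theta$ minimizes $\Lambda$ and has $\pi_\theta=0$, which proves (E$_\lambda$).\eop

\subsection{A convergent bound for SDDP}

Suppose that (E$_\lambda$) holds for some finite $\lambda>h$. Let $\underline V_t\le V_t$, $t=2,\dots,T+1$, be real valued convex functions, for example maxima of cuts. They define the following plan, in which all selections are taken to be measurable.
\begin{enumerate}
\item Choose $\hat u_t$ as a minimizer in \eqref{dp} at $x=\hat x_t$, with $\underline V_{t+1}$ in place of $V_{t+1}$.
\item Draw $\hat\xi_t\sim Q_w$ for $w=\underline V_{t+1}(F_t(\hat x_t,\hat u_t,\cdot))\in\W$.
\item Take $p_{t+1}\in\partial\underline V_{t+1}(\hat x_{t+1})$ and $\pi_t=0$.
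\end{enumerate}
Almost surely $G_t^\top p_{t+1}=\nabla w(\hat\xi_t)$, so this is indeed a plan. The variable $\vv_1$ is the simulated total cost plus the penalty on the slope residuals. The set $\N$ is not needed.

\begin{theorem}\label{sddp}
Put $\kappa:=\lambda/(\lambda-h)$ and $e_t:=V_t(\hat x_t)-\underline V_t(\hat x_t)$. For the above plan,
\[
0\le\bbe[\vv_1]-V_1(x_1)\le3T\kappa^2\sum_{t=2}^{T+1}\bbe[e_t].
\]
\end{theorem}

\noindent{\bf Proof.}
The first inequality is Proposition \ref{valid}. For the second, the choice of $\hat u_t$ and $Q_w$ gives
\begin{equation}\label{greedy}
\hat c_t+\bbe_t[\underline V_{t+1}(\hat x_{t+1})]\le V_t(\hat x_t).
\end{equation}
Summing over $t$, we get $\bbe[\sum_t\hat c_t]\le V_1(x_1)+\sum_t\bbe[e_t]$. It remains to bound the penalty.

We first note that $V_t$ is differentiable and
\begin{equation}\label{smooth}
V_t(x+z)\le V_t(x)+\nabla V_t(x)^\top z+\tfrac12|z|^2_{S_t}.
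\end{equation}
This follows by backward induction from Lemma \ref{step} with $\chi=1$ and $d=0$, using an optimal control and property (E$_\lambda$) for the section of $V_{t+1}$. A convex function touched from above by a quadratic is differentiable at the point of contact.

We also have $V_t(\hat x_t+z)\ge\underline V_t(\hat x_t)+p_t^\top z$. Compare this with \eqref{smooth} at the displacement $-\tau z$, where $\tau>0$. We obtain
\[
(\nabla V_t(\hat x_t)-p_t)^\top z\le e_t/\tau+\tfrac\tau2|z|^2_{S_t}.
\]
With $\tau=\lambda/h-1$, this and \eqref{smooth} give
\[
V_t(\hat x_t+z)\le\underline V_t(\hat x_t)+\kappa e_t+p_t^\top z+\tfrac\lambda{2h}|z|^2_{S_t}.
\]
Use this inequality at stage $t+1$ in Lemma \ref{step}, with $\chi=\lambda/h$ and $d=0$. By \eqref{greedy}, for $2\le t\le T$,
\[
\underline V_t(\hat x_t)+p_t^\top z\le V_t(\hat x_t)+\kappa\bbe_t[e_{t+1}]+(p_t+r_t)^\top z+\tfrac\lambda{2h}|z|^2_{S_t}.
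\]
Replacing $z$ by $-z$, we get
\begin{equation}\label{rbound}
r_t^\top z\le\Delta_t+\tfrac\lambda{2h}|z|^2_{S_t},\qquad\Delta_t:=e_t+\kappa\bbe_t[e_{t+1}].
\end{equation}
By (D), the same holds for $t=T+1$ with $\Delta_{T+1}:=e_{T+1}$.

Along a sample path, put $y_t:=G_t^\top d_{t+1}$ and $\Sigma:=\sum_{t=1}^T|y_t|^2$. Let $z_1=0$ and $z_{t+1}=A_tz_t+G_ty_t$. Summation by parts in \eqref{recur} gives $\Sigma=\sum_{t=2}^{T+1}r_t^\top z_t$, and \eqref{diss} gives $|z_t|^2_{S_t}\le h\Sigma$. Apply \eqref{rbound} with $z=z_t/(T\lambda)$ and sum over $t$. The result is $\Sigma\le2T\lambda\sum_t\Delta_t$. The expected penalty is therefore
\[
\frac{\bbe[\Sigma]}{2(\lambda-h)}\le T\kappa(1+\kappa)\sum_t\bbe[e_t].
\]
Since $1+T\kappa(1+\kappa)\le3T\kappa^2$, the proof is complete.\eop

\begin{remark}{\rm
Only the errors at simulated states enter Theorem \ref{sddp}. For both \eqref{avar} and \eqref{kl}, the second moments of the laws $Q_w$ are bounded uniformly in $w$. The estimates of Section \ref{sec-upper} then give $(\bbe[\vv_1^2])^{1/2}\le CT^5L^{10}$. So Chebyshev's inequality yields a finite-sample confidence bound from polynomially many paths. The expectation in \eqref{resid} is a one-stage integral. It may be replaced by an average over an independent sample, since by Jensen's inequality this can only increase $\bbe[\vv_1]$.}\eop
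\end{remark}

\section{Concluding remarks}

Some Jensen gap is the unavoidable price of an efficient statistical upper bound, and \eqref{bias} identifies which one. It accumulates linearly with the horizon. For Gaussian noise and the two standard risk measures, it vanishes when the curvature is small enough relative to the marginal costs.

Theorem \ref{main} concerns the worst case over a class, with oracle access to the costs. A particular problem may admit better bounds, for instance if its state dimension is small. For a general risk measure, the set $\N$ may be very large as a function of $k$ and $1/\eta$, although it depends on neither $T$ nor $n$. We have not optimized the polynomial exponents or tested the method numerically. For the risk measure \eqref{avar}, Theorem \ref{gauss} locates the threshold only up to a factor depending on $a$ and $\alpha$. Its exact value is now a one-stage question.

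\section{Appendix}

\subsection{Growth of the bias in the recursion of \cite{GSC}}\label{app-gsc}

For the risk measure \eqref{avar}, the bound of \cite{GSC} is the mean of $\tilde\vv_1$, where
\[
\tilde\vv_t=\Psi(\hat c_t+\tilde\vv_{t+1},\hat\theta_t),\qquad
\Psi(z,\theta)=(1-a)z+a\big(\theta+\alpha^{-1}[z-\theta]_+\big).
\]
Let the stage costs be independent standard Gaussian variables $\xi_t$, with zero terminal cost. Put $\rho=\R(\xi)$, and let $\theta$ be the $(1-\alpha)$-quantile of $\xi$. The exact value functions give $\hat\theta_t=\theta+(T-t)\rho$. The errors $X_t:=\tilde\vv_t-(T-t+1)\rho$ satisfy $X_{T+1}=0$ and $X_t=\Psi(\xi_t+X_{t+1},\theta)-\rho$.

Thus $\bbe[X_t]=\bbe[f(X_{t+1})]$, where $f(s):=\bbe[\Psi(\xi+s,\theta)]-\rho$. The function $f$ is strictly convex, with $f(0)=0$ and $f'(0)=1$. Since $X_T$ is nondegenerate with mean zero, $\delta:=\bbe[X_{T-1}]>0$ and $f(\delta)/\delta>1$. Jensen's inequality and convexity give
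\[
\bbe[X_1]\ge\delta\,\big(f(\delta)/\delta\big)^{T-2}.
\]
For this problem one can take $\Gamma=\{1\}$, so the optimal bias is zero.

\subsection{Property (E$_\lambda$) for the Average Value-at-Risk}\label{app-avar}

We work in the setting of Theorem \ref{gauss}(ii), so $g>0$. Expectations without a subscript are taken under $P$. Fix $w\in\W$. The variable $w(\xi)$ has no atoms. Let $\theta$ be its $(1-\alpha)$-quantile. The worst-case law $Q_w$ has density $1-a+a\alpha^{-1}{\bf 1}_{\{w>\theta\}}$ with respect to $P$.

\medskip
{\em Step 1.} We show that for every Lipschitz function $D$,
\begin{equation}\label{second}
\R(w+D)\le\R(w)+\bbe_{Q_w}[D]+\frac{9a}{2\alpha g}\,\bbe|\nabla D|^2 .
\end{equation}
We may assume that $\bbe[D]=0$. Use the same $\theta$ in the definition of $\avr_\alpha(w+D)$, together with the elementary inequality
\[
[x+d]_+-[x]_+-d\,{\bf 1}_{\{x>0\}}\le[|d|-|x|]_+.
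\]
It then suffices to show that $g\,\bbe[|D|-|w-\theta|]_+\le\frac92\bbe|\nabla D|^2$.

Fix all coordinates except $s=\xi^1$. Let primes denote derivatives in $s$, and let $\varphi$ be the one-dimensional Gaussian density. There is a point $s_0$ such that $|w-\theta|\ge g|s-s_0|$. Put $f(s):=[|D(s)|-g|s-s_0|]_+$. Almost everywhere,
\[
{\rm sign}(s-s_0)\,(f^2)'\le2|DD'|-2gf .
\]
Multiply by $\varphi$ and integrate by parts on each side of $s_0$. This gives
\[
2g\int f\varphi\le2\int|DD'|\varphi+\int|s|D^2\varphi+2D(s_0)^2\varphi(s_0).
\]
The last term is at most $\int|(D^2\varphi)'|\le2\int|DD'|\varphi+\int|s|D^2\varphi$. Integrating over the remaining coordinates, we obtain
\[
g\,\bbe[|D|-|w-\theta|]_+\le2\,\bbe|DD'|+\bbe[|s|D^2].
\]

Put $I:=\bbe|\nabla D|^2$. The Gaussian Poincar\'e inequality gives $\bbe[D^2]\le I$. Integration by parts gives
\[
\bbe[s^2D^2]=\bbe[D^2]+2\,\bbe[sDD']\le3I+\tfrac12\bbe[s^2D^2],
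\]
so $\bbe[s^2D^2]\le6I$. By the Cauchy-Schwarz inequality,
$2\,\bbe|DD'|+\bbe[|s|D^2]\le(2+\sqrt6)I\le\frac92I$.
This proves \eqref{second}.

\medskip
{\em Step 2.} Given $Y\in\W$, put $D:=Y-w$. For $\tau\in[0,1]$, define
\[
D_\tau:=\M^{\lambda/\tau}D,\qquad Q_\tau:=(1-\tau)Q_Y+\tau Q_w,
\]
with $D_0=D$. By the Hopf-Lax formula \cite[Section 3.3]{Evans}, $D_\tau(\xi)$ is Lipschitz in $(\tau,\xi)$, and $\partial_\tau D_\tau=|\nabla D_\tau|^2/(2\lambda)$ almost everywhere. Since $Q_\tau\ge(1-a)P$, we have for almost every $\tau$
\[
\frac d{d\tau}\bbe_{Q_\tau}[D_\tau]\ge\bbe_{Q_w}[D_\tau]-\bbe_{Q_Y}[D_\tau]+\frac{1-a}{2\lambda}\,\bbe|\nabla D_\tau|^2\ge\bbe_{Q_Y}[w]-\R(w).
\]
The last step uses $\bbe_{Q_Y}[w+D_\tau]\le\R(w+D_\tau)$, inequality \eqref{second}, and $\lambda\le(1-a)\alpha g/(9a)$. Integrating over $[0,1]$ gives
\[
\R(Y)=\bbe_{Q_Y}[w+D]\le\bbe_{Q_w}\big[w+\M^\lambda D\big].
\]
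Finally, by convexity of $w$,
\[
w(\xi)+\M^\lambda D(\xi)\le\max_y\big\{Y(\xi+y)-\nabla w(\xi)^\top y-\tfrac\lambda2|y|^2\big\}.
\]
Hence zero is a $\lambda$-premium, and (E$_\lambda$) holds.\eop

\end{document}
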